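\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SW}{\widehat{\mathrm{SW}}}
\DeclareMathOperator{\Ker}{Ker}

\title{Reconstructing discrete measures from projections.\\
A proof by linear dependence.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tanguy, Flamary and Delon proved that a fixed discrete probability measure on
$\R^d$ is almost surely determined by its images under random matrices with more
than $d$ rows in total, if the rows are independent and their laws charge no
hyperplane. We give a simpler proof. Earlier arguments first need $d$ of the rows
to form a basis almost surely. Ours only needs $d+1$ rows to be linearly
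\emph{dependent}, which they always are. A redundant row then identifies the atoms
and their weights together, and randomness is used a single time. The proof also
covers measures with countably many atoms.
\end{abstract}

\section{Introduction}

Suppose that a discrete probability measure $\gamma_Z$ on $\R^d$ is observed only
through linear maps $P_i:\R^d\to\R^{d_i}$, $1\le i\le r$. Can another probability
measure produce the same observations? The candidates form the set
\begin{equation}\tag{RP}\label{RP}
\mathcal S=\bigl\{\gamma\in\mathcal P(\R^d)\ \big|\
P_i\#\gamma=P_i\#\gamma_Z\ \text{ for } i=1,\dots,r\bigr\},
\end{equation}
where $\mathcal P(\R^d)$ is the set of Borel probability measures and
$(P\#\gamma)(B)=\gamma(P^{-1}(B))$. Reconstruction is possible when
$\mathcal S=\{\gamma_Z\}$.

Projections on all lines determine any probability measure, by the Cram\'er--Wold
theorem~\cite{CW}. For a measure with $n$ atoms, projections on $n+1$ distinct
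linear hyperplanes are enough, by results of R\'enyi~\cite{Renyi} and
Heppes~\cite{Heppes}. If one list of directions has to serve for all configurations
of $n$ points, its length must grow with $n$; see~\cite{LS} for recent bounds.
Tanguy, Flamary and Delon~\cite[Theorem~2]{TFD} showed that $n$ plays no role when
the measure is fixed first and the maps are drawn afterwards: uniqueness is almost
sure once $\sum_i d_i>d$. The opposite setting, with fixed directions and random
atoms, is treated in~\cite{DDP,HSW}.

The proof in~\cite{TFD} uses randomness three times. First, $d$ rows almost surely
form an invertible matrix, which leaves finitely many possible positions for the
atoms. Next, one more row almost surely excludes the false positions. Finally, a row
almost surely separates the true atoms, which gives the weights. For projections on
lines, the reduction to a finite grid of positions and the recovery of the support
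from $d+1$ generic directions appear earlier in the work of Dossal, Duval and
Poon~\cite{DDP}. The recovery of the weights from one projection which is injective
on a known countable support is stated by Fraiman, Moreno and
Ransford~\cite[Proposition~2.3]{FMR}.

In this note we remove the first and third steps. Among $d+1$ rows, one is always a
linear combination of the others, and we show that such a row gives both the support
and the weights. We keep from~\cite{TFD} the union over tuples of atoms and the
conditioning on $d$ rows. Leaving out each row in turn, because one of them must lie
in the span of the others, is a device borrowed from the study of singular random
matrices (see for instance~\cite{RV}). No result from any of these works is used in
the proof.

\section{Uniqueness in the Reconstruction Problem}

Throughout, $Z\subset\R^d$ is a fixed finite or countable set, and $\gamma_Z$ is a
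probability measure with $\gamma_Z(Z)=1$. Following~\cite{TFD}, we introduce the set
of points compatible with the observations,
\[
S:=\bigcap_{i=1}^r\,(Z+\Ker P_i)=\bigcap_{i=1}^r P_i^{-1}(P_iZ)\ \supset\ Z .
\]

\subsection{Reading the constraints row by row}

We regard each row $f$ of a matrix $P_i$ as a linear form on $\R^d$. For every
solution $\gamma\in\mathcal S$,
\begin{equation}\label{basic}
f(S)\subset f(Z),\qquad f\#\gamma=f\#\gamma_Z,\qquad \gamma(S)=1 .
\end{equation}
The first two relations hold because $f$ is a coordinate of $P_i$. The third holds
because $\gamma(P_i^{-1}(P_iZ))=\gamma_Z(P_i^{-1}(P_iZ))=1$ for each $i$.

\subsection{Uniqueness from a redundant row}

\begin{assumption}[$\mathcal A$]
The $D:=d_1+\dots+d_r$ rows of $P_1,\dots,P_r$ are independent, and each lies in any
given linear hyperplane with probability zero.
\end{assumption}

The second condition says that, for any two given points $c\neq z$, each row $f$
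satisfies $f(c)\ne f(z)$ almost surely. The rows need not have the same law. The
statement below therefore contains Theorem~2 of~\cite{TFD}, together with the
extension to different laws mentioned there.

\begin{theorem}[Almost-sure uniqueness]\label{main}
Under $(\mathcal A)$, if $D>d$, then almost surely $S=Z$ and
$\mathcal S=\{\gamma_Z\}$.
\end{theorem}

The idea is that a redundant row is constant wherever the other rows are constant,
whereas a random row almost surely takes different values at two points chosen
independently of it.

\begin{proof}
Let $f_0,\dots,f_d$ be the first $d+1$ rows. For $0\le k\le d$, a \emph{$k$-cell} is
a set of the form
\[
C=\{x\in\R^d\ |\ f_j(x)=f_j(w_j)\ \text{ for all } j\ne k\},
\qquad\text{with } (w_j)_{j\neq k}\in Z^d .
\]
For each $k$, the $k$-cells cover $S$ by~\eqref{basic}, and they do not depend on
$f_k$.

\medskip\noindent
--- \emph{Step 1: almost surely, for every $k$, every $k$-cell $C$ and every
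$z\in Z$,}
\begin{equation}\label{star}
f_k=f_k(z)\ \text{ on } C\quad\Longrightarrow\quad C\subset\{z\}.
\end{equation}
There are countably many choices of $k$, $(w_j)$ and $z$, so it is enough to treat
one. Condition on $(f_j)_{j\ne k}$, which fixes $C$. If $C$ contains a point
$c\ne z$, then $f_k(c)\ne f_k(z)$ almost surely by $(\mathcal A)$. This
proves~\eqref{star}.

\medskip\noindent
--- \emph{Step 2: every draw satisfying Step 1 has $S=Z$ and
$\mathcal S=\{\gamma_Z\}$.}

\smallskip\noindent
Among $d+1$ linear forms on $\R^d$, some $f_k$ is a linear combination of the
others, and is therefore constant on each $k$-cell. For $z\in Z$, put
$H_z:=\{x\ |\ f_k(x)=f_k(z)\}$. If $x\in S\cap H_z$, then~\eqref{star}, applied to a
$k$-cell containing $x$, gives $x=z$. Thus
\[
S\cap H_z=\{z\}\qquad\text{for every } z\in Z .
\]
By~\eqref{basic} the sets $H_z$ cover $S$, so $S=Z$. By~\eqref{basic} again, every
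$\gamma\in\mathcal S$ is carried by $S=Z$ and satisfies
\[
\gamma(\{z\})=\gamma(H_z)=\gamma_Z(H_z)=\gamma_Z(\{z\})
\qquad\text{for every } z\in Z .
\]
Hence $\gamma=\gamma_Z$.
\end{proof}

\subsection{Details on the exceptional event}

The conditioning in Step~1 is Fubini's theorem, applied to the set of
$(f_0,\dots,f_d)$ for which~\eqref{star} fails, with $k$, $(w_j)$ and $z$ fixed.
This set is
\[
\{\exists c\in C,\ c\neq z\}\setminus\{\exists c\in C,\ f_k(c)\neq f_k(z)\}.
\]
It is Borel, since each term is the projection of a locally closed subset of a
Euclidean space, and is thus $\sigma$-compact.

The index $k$ of Step~2 depends on the draw. This is harmless, because Step~1 holds
for all $k$ simultaneously. Note also that the exceptional event depends on the set
$Z$ but not on the weights of $\gamma_Z$.

\section{Application to the empirical Sliced Wasserstein Distance}

Let $\mathcal P_2(\R^d)$ be the set of probability measures with a finite second
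moment. Given unit vectors $\theta_1,\dots,\theta_r$, write
$P_{\theta_i}x=\theta_i^Tx$ and
\[
\SW_r^2(\alpha,\beta):=\frac1r\sum_{i=1}^r
\mathrm W_2^2(P_{\theta_i}\#\alpha,P_{\theta_i}\#\beta),
\qquad \alpha,\beta\in\mathcal P_2(\R^d),
\]
where $\mathrm W_2$ is the quadratic Wasserstein distance. The separation property
of~\cite[Theorem~4]{TFD} follows from Theorem~\ref{main} just as it does in that
paper, now with countably many atoms allowed.

\begin{theorem}[Separation]
Let $\gamma_Z\in\mathcal P_2(\R^d)$ be carried by a finite or countable set, and let
$\theta_1,\dots,\theta_r$ be independent and uniform on the unit sphere, with $r>d$.
Almost surely, $\gamma_Z$ is the only $\gamma\in\mathcal P_2(\R^d)$ such that
$\SW_r(\gamma,\gamma_Z)=0$.
\end{theorem}

\begin{proof}
Since $\mathrm W_2$ is a distance, $\SW_r(\gamma,\gamma_Z)$ vanishes exactly when
$\gamma$ solves~\eqref{RP} for the maps $P_{\theta_i}$. These maps satisfy
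$(\mathcal A)$ with $D=r>d$.
\end{proof}

\section{Conclusion: Discussion on the Simplification}

The earlier arguments are already elementary, so the gain is best measured by what
no longer has to be proved. The table compares three routes to Theorem~\ref{main}.
The middle one is the shortest that we can assemble from the literature: build the
finite grid of~\cite{DDP} from $d$ rows, show that a further row is almost surely
injective on it, and conclude with~\cite[Proposition~2.3]{FMR}.

\begin{center}
\begin{tabular}{lccc}
\hline
Ingredient & \cite{TFD} & \cite{DDP} with \cite{FMR} & This note\\
\hline
Pseudo-inverse formula for preimages & yes & no & no\\
$d$ random rows almost surely form a basis & yes & yes & no\\
Reduction to finitely many candidate points & yes & yes & no\\
Separate random argument for the weights & yes & no & no\\
\hline
Number of probabilistic arguments & 3 & 2 & 1\\
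\hline
\end{tabular}
\end{center}

Both earlier routes rest on the almost-sure invertibility of a random square matrix,
which takes its own probabilistic proof, usually by induction on the rows. Here it
is replaced by the fact that $d+1$ vectors in dimension $d$ are linearly dependent.
We never need to know whether a cell is empty, a point or a larger affine subspace,
so no rank is computed and no linear system is solved. That the rows almost surely
span $\R^d$ when $D>d$ is instead a consequence of the proof: it is the case
$Z=\{0\}$ of the identity $S=Z$.

\end{document}
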